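# The Minimax Cost of Corrected Answers in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether correcting some of the wrong answers of a crowd can make the true labels harder to recover. When the reliabilities of the workers are unknown, it can. For $n$ workers and $t$ tasks, we characterize the attainable error rates up to a factor $8$ and an additive term $O(n\ln t/t)$. The optimal error exponent is found by pairing the best worker with the worst, the second best with the second worst, and so on. A crowd of weak workers, at least half of them spammers, loses half of its exponent. When every worker answers every task, we show that plain majority is exactly minimax optimal for a large family of unequal crowds, and that the worst-case exponent can be approached in polynomial time. Finally, corrections made without looking at the answers leave the exponent intact.

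## 1 Introduction

Training labels are often bought from a crowd of workers of unequal and unknown reliability. The standard approach is to infer the reliabilities from the agreements between workers and then take a weighted majority vote. Bonald and Combes (2017) showed that the first step can be done at the minimax rate by Triangular Estimation (TE), which uses only pairwise correlations.

This approach assumes that the workers' mistakes reach the platform untouched. In practice some are fixed on the way, because workers compare notes or a supervisor reviews doubtful cases. Suppose that this is the only departure from the model: some wrong answers are replaced by right ones. No fixed vote with nonnegative weights can suffer. However, mistakes are also the evidence from which the weights are learned. How much accuracy can be lost by correcting the crowd?

We make four contributions.

(i) We prove a lower bound on the error of any estimator, valid for any number of tasks. It shows that corrections lower the error exponent of unequal crowds, and that they can make plain majority exactly optimal.

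(ii) We give an estimator that matches this bound up to a factor $8$ and a term $O(n\ln t/t)$. We also show that a term of nearly this order is necessary.

(iii) When all workers answer all tasks, we approach the optimal worst-case exponent in polynomial time.

(iv) We show that the loss requires corrections that depend on the answers. If the reliabilities merely rise by arbitrary amounts from task to task, the full exponent is attainable.

## 2 Related Work

The model goes back to Dawid and Skene (1979). For known reliabilities, the optimal rule is due to Nitzan and Paroush (1982), and its error was studied by Berend and Kontorovich (2014). For unknown reliabilities, Zhang et al. (2014) and Bonald and Combes (2017) give estimation rates, and Gao et al. (2016) show that the exponent of the optimal rule can still be reached. All of these assume independent errors.

Two kinds of misspecification have received attention. Kleindessner and Awasthi (2018) and Ma and Olshevsky (2020) let some workers behave arbitrarily while the others follow the model. Khetan and Oh (2016) and Shah et al. (2021) let the tasks differ in difficulty, under a product structure or a common ordering. In our setting every worker may depart from the model, with no structure, but only towards the truth.

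This is a monotone adversary in the sense of Blum and Spencer (1995) and Feige and Kilian (2001). In community detection, such an adversary moves the threshold for weak recovery (Moitra et al., 2016) but leaves the optimal error exponent unchanged (Fei and Chen, 2020). Awasthi and Vijayaraghavan (2018) study Gaussian mixtures whose points are moved towards their centers, and bound the number of points misclassified by $k$-means. We know of no earlier determination of the minimax error of crowdsourcing under a monotone adversary.

Section 3 gives the model, and Section 4 the quantity that governs it. Section 5 contains the lower bounds and Section 6 the algorithms. Section 7 treats blind corrections, Section 8 gives examples, and Section 9 concludes. The theorems are proved in full in the appendices.

## 3 Model

There are $n$ workers and $t$ tasks. The true labels $G(1),\dots,G(t)$ are independent and uniform on $\{-1,1\}$. Each worker answers with a known probability $\alpha\in(0,1]$, and worker $i$ has unknown reliability $\theta_i\in(-1,1)$. A *spammer* is a worker with $\theta_i=0$. Let
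$$p_{\theta_i}(\pm1)=\alpha\frac{1\pm\theta_i}{2},\qquad p_{\theta_i}(0)=1-\alpha,\qquad P_\theta=\bigotimes_{i=1}^n p_{\theta_i}.$$
The vectors $V(1),\dots,V(t)$ are i.i.d. with law $P_\theta$ and independent of $G$. The values $1,-1,0$ stand for a right answer, a wrong answer and no answer. In the usual model one observes $G(s)V(s)$.

A *helper* is any randomized procedure that sees $\theta$, $G$ and $V$ and turns some entries $-1$ of $V$ into $1$. We call the result $W$. The platform observes
$$X(s)=G(s)W(s),\qquad s=1,\dots,t.$$
For an estimator $\hat G$ based on all these observations, and a set $\Theta$ of reliability vectors, define
$$R_t(\hat G,\theta)=\sup_{\text{helpers}}\frac1t\sum_{s=1}^t\mathbb P\big(\hat G(s)\ne G(s)\big),\qquad R_t(\Theta)=\inf_{\hat G}\sup_{\theta\in\Theta}R_t(\hat G,\theta).$$

Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We use the weights $z_i^*=\operatorname{artanh}\theta_i$, the angles $\psi_i=\frac12\arcsin\theta_i$, and the function
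$$g(x)=-\ln(1-\alpha+\alpha\cos x)\ \text{ for }0\le x<\pi/2,\qquad g(x)=0\ \text{ for }x<0.$$
Its derivative is nondecreasing, so $g$ is convex. For $\theta\ge0$ let
$$I(\theta)=\sum_i g(2\psi_i)=-\sum_i\ln\Big(1-\alpha+\alpha\sqrt{1-\theta_i^2}\Big).$$
The *oracle* knows $\theta$ and outputs the sign of $\langle z^*,X(s)\rangle$, breaking ties at random.

**Proposition 1.** *If $\theta\ge0$, no helper increases the error of the oracle, and this error is at most $e^{-I(\theta)}$.*

*Proof.* We have $\langle z^*,W(s)\rangle\ge\langle z^*,V(s)\rangle$ and $\mathbb E e^{-\langle z^*,V(s)\rangle}=e^{-I(\theta)}$. Apply Markov's inequality. ∎

Learned weights have no such protection. Let $\alpha=1$ and $\theta\ge0$, and let workers $1,2,3$ be spammers. Suppose the helper corrects all three whenever one of them is right. They then always agree, so for large $t$ TE assigns reliability $1$ to them and less to everyone else. The resulting vote copies them and errs with probability $1/8$, however large $I(\theta)$ is.

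## 4 Overlap of two crowds

Given $\theta$ and $\theta'$, let $S=\{i:\theta_i+\theta_i'>0\}$ and
$$p(v)=\prod_{i\in S}p_{\theta_i}(v_i),\qquad q(v)=\prod_{i\in S}p_{\theta'_i}(-v_i).\tag{1}$$
These are the laws of the answers of the workers in $S$, under $\theta$ with true label $1$ and under $\theta'$ with true label $-1$. Define the *overlap* and its exponent by
$$\omega(\theta,\theta')=\sum_{v\in\{-1,0,1\}^S}\min(p(v),q(v)),\qquad J(\theta,\theta')=\sum_i g(\psi_i+\psi_i').$$

**Lemma 1.** *Let $J=J(\theta,\theta')$. Then $\omega(\theta,\theta')\le e^{-J}$. If $\theta'_i=\theta_{\pi(i)}$ for an involution $\pi$, then also*
$$\omega(\theta,\theta')\ge \exp\big(-J-\sqrt{2J/\beta}\big),\qquad\text{where }\ \beta=\min_i e^{-g(\psi_i+\psi_i')}\ge\sqrt{1-\|\theta\|_\infty^2}.$$

*Proof.* Let $p_i,q_i$ be the factors in (1). Since $\sqrt{1\pm\theta_i}=\cos\psi_i\pm\sin\psi_i$,
$$\beta_i:=\sum_{v_i}\sqrt{p_iq_i}=1-\alpha+\alpha\cos(\psi_i+\psi_i').$$
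So $Q=e^{J}\sqrt{pq}$ is a product probability measure, and $\omega=e^{-J}\,\mathbb E_Qe^{-|L|/2}$ with $L=\ln(p/q)$. This gives the upper bound.

Under the second hypothesis, the map $v\mapsto(-v_{\pi(i)})_i$ exchanges $p$ and $q$, so $\mathbb E_QL=0$. The inequality $\sqrt{xy}\,\ln^2(x/y)\le4(\sqrt x-\sqrt y)^2$ gives
$$\operatorname{Var}_QL\le\sum_{i\in S}8(1-\beta_i)/\beta_i\le 8J/\beta.$$
Jensen's inequality concludes the proof. ∎

Let $\theta^\uparrow$ and $\theta^\downarrow$ be the increasing and decreasing rearrangements of $\theta$. The two exponents that will replace $I(\theta)$ are
$$J(\theta)=J(\theta^\uparrow,\theta^\downarrow)\qquad\text{and, for }\theta\ge0,\qquad H(\theta)=2\sum_ig(\psi_i).$$

**Proposition 2.** *$J(\theta)$ is the minimum of $J(\theta,\theta')$ over the permutations $\theta'$ of $\theta$. Moreover, for nonzero $\theta,\theta'\ge0$:*

*(a) $J(\theta,\theta')\ge\frac12(H(\theta)+H(\theta'))$, and $H(\theta)\le J(\theta)\le I(\theta)$.*

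*(b) $J(\theta)=H(\theta)$ if at least half of the workers are spammers.*

*(c) $\alpha\|\theta\|^2/4\le H(\theta)\le0.59\,I(\theta)$, and $H(\theta)/I(\theta)\to1/2$ as $\|\theta\|_\infty\to0$.*

*Proof.* By convexity, $g(x+y')+g(x'+y)\le g(x+y)+g(x'+y')$ whenever $x\le x'$ and $y\le y'$. Successive exchanges prove the first claim, and hence $J(\theta)\le J(\theta,\theta)=I(\theta)$.

Convexity and $g(0)=0$ give $g(x+y)\ge g(x)+g(y)$ for $x,y\ge0$, with equality if $xy=0$. This proves (a) and (b).

For (c), first $g(\psi_i)\ge\alpha(1-\cos\psi_i)\ge\alpha\theta_i^2/8$. Next, convexity of $y\mapsto-\ln(1-y)$ gives, for $0<x<\pi/4$,
$$\frac{2g(x)}{g(2x)}\le\frac{2(1-\cos x)}{1-\cos2x}=\frac1{1+\cos x}<0.59.$$
Finally $g(x)\sim\alpha x^2/2$ as $x\downarrow0$. ∎

For $\alpha=1$ we have $e^{-H(\theta)}=\prod_i\frac12\big(1+\sqrt{1-\theta_i^2}\big)$. Thus $H$ is exactly the exponent of an oracle that receives each answer with probability $1/2$.

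## 5 Lower bound on the minimax error

Let $\Theta_h=\{\theta\in[0,1)^n:H(\theta)\ge h\}$.

**Theorem 1.** *(i) For every $t$, every estimator $\hat G$ and all $\theta,\theta'$,*
$$R_t(\hat G,\theta)+R_t(\hat G,\theta')\ge\omega(\theta,\theta').$$
*(ii) If $h\ge1$ and $\alpha n\ge12800\,h^2$, then*
$$R_t(\Theta_h)\ge\max\Big\{\frac12e^{-h-2\sqrt h},\ \frac18\min\Big(1,\frac{n}{6400\,h^2t}\Big)\Big\}.$$

**Outline of proof.** We couple the two crowds. On a fraction $\omega$ of the tasks they can be made to give the same answers under opposite true labels. On all other tasks the helper corrects every mistake, which erases the evidence that would tell the crowds apart. For the term in $n/t$, the helper leaves untouched slightly too few tasks to learn from.

Let $\operatorname{Perm}(\theta)$ be the set of permutations of $\theta$. It describes a platform that knows the list of reliabilities but not which worker has which.

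**Corollary 1.** *Let $\alpha=1$. Suppose that the weights $z_i^*$ have positive mean and are symmetric about it, as a multiset. Then plain majority, with random tie-breaking, attains $R_t(\operatorname{Perm}(\theta))$ exactly, for every $t$.*

*Proof.* Let $e_{\rm maj}$ be the error of majority without help. It is the same for all permutations, and no helper increases it. For the pair $\theta^\uparrow,\theta^\downarrow$, the hypothesis gives $p(v)/q(v)=\exp(c\sum_iv_i)$ with $c>0$. Hence
$$\omega=2P_\theta\Big(\sum_iV_i<0\Big)+P_\theta\Big(\sum_iV_i=0\Big)=2e_{\rm maj}.$$
Apply Theorem 1(i). ∎

The corollary covers every crowd with positive mean reliability that consists of two homogeneous groups of equal size, however different the two groups are.

**Relation with prior work.** To show that the sign of $\theta$ is hard to estimate, Bonald and Combes (2017) use the pair $(a,a,-a,-a,c,\dots,c)$ and $(-a,-a,a,a,c,\dots,c)$, with $c=b/(n-4)$. Without help, about $n/(\alpha^2a^2b^2)$ tasks separate them. With help, Theorem 1(i) and inequality (3) of Appendix A force an error of at least $\frac12-b\sqrt{\alpha/(2n-8)}$ on one of the two, for every $t$. So for $b\ll\sqrt n$, the regime they identify as hard, no amount of data gives much more than a coin flip on this pair.

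## 6 Minimum-objection estimation

Theorem 1(i) says that the error function $r=R_t(\hat G,\cdot)$ of any estimator satisfies
$$r(\theta)+r(\theta')\ge\omega(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta.\tag{2}$$
We now show that this is essentially the only constraint. Fix any set $\Theta$ and any $r:\Theta\to[0,1]$ satisfying (2).

**Objections.** With $p,q$ as in (1), let
$$O(\theta,\theta')=\{v\in\{-1,0,1\}^n:p(v)\le q(v)\}.$$
Suppose we propose reliabilities $\tau\in\Theta$ and labels $\Gamma\in\{-1,1\}^t$. A rival $\tau'\in\Theta$ *objects* to task $s$ if $\Gamma(s)X(s)\in O(\tau,\tau')$. This means that it explains the answers at least as well with the opposite label. Let $N_\Gamma(\tau,\tau')$ be the number of such tasks.

**Algorithm.** Choose $(\hat\theta,\hat G)$ that minimizes, to within $1/2$,
$$\Phi(\tau,\Gamma)=\sup_{\tau'\in\Theta}\Big\{N_\Gamma(\tau,\tau')+2t\big(r(\tau)-r(\tau')\big)\Big\},$$
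and output $\hat G$.

**Theorem 2.** *For all $\theta\in\Theta$, this estimator satisfies*
$$R_t(\hat G,\theta)\le8\,r(\theta)+\frac{29\,n\ln(t+1)}{t}.$$

**Outline of proof.** Corrections can only remove objections to the true pair $(\theta,G)$, so the minimum of $\Phi$ is small. On every mislabeled task, one of $\theta$ and $\hat\theta$ objects to the other.

**Minimax optimality.** A constant $r$ determines the minimax error of any set $\Theta$ up to a factor $8$ and the additive term. Two choices of $r$ are of particular interest.

**Corollary 2.** *(a) For any $\theta$, with $J=J(\theta)$ and $\beta$ as in Lemma 1 for the pair $\theta^\uparrow,\theta^\downarrow$,*
$$\tfrac12e^{-J-\sqrt{2J/\beta}}\ \le\ R_t(\operatorname{Perm}(\theta))\ \le\ 4e^{-J}+\frac{29\,n\ln(t+1)}t.$$
*(b) A single estimator satisfies $R_t(\hat G,\theta)\le4e^{-H(\theta)}+29\,n\ln(t+1)/t$ for all $\theta\ge0$.*

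*Proof.* The lower bound follows from Theorem 1(i) and Lemma 1. For the upper bounds take $r\equiv\frac12e^{-J}$ in (a) and $r=\frac12e^{-H}$ in (b). Both satisfy (2), by Lemma 1, Proposition 2 and the arithmetic-geometric mean inequality. ∎

So, for reliabilities bounded away from $\pm1$ and $t$ large, the optimal exponent is $J(\theta)$ when the list of reliabilities is known. The exponent $H(\theta)$ needs no such knowledge. By Theorem 1(ii), both terms in (b) are necessary on $\Theta_h$, up to factors $e^{O(\sqrt h)}$ and $O(h^2\ln(t+1))$ respectively.

**Complexity.** Minimizing $\Phi$ by exhaustive search takes exponential time. When $\alpha=1$, the exponent $H$ can be approached efficiently.

**Theorem 3.** *Let $\alpha=1$, $\varepsilon\in(0,1)$ and $h\ge1$. There is an estimator, computable in time $C_\varepsilon\operatorname{poly}(n,t)$, such that for all $\theta\in\Theta_h$,*
$$R_t(\hat G,\theta)\le C_\varepsilon\Big(e^{-(1-\varepsilon)h}+\frac{n^3\ln(t+1)}t\Big).$$
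*The constant $C_\varepsilon$ depends only on $\varepsilon$.*

We count real arithmetic and treat eigendecomposition as a polynomial-time primitive. The constant $C_\varepsilon$ is very large, and we make no claim of practicality.

**Outline of proof.** The algorithm labels the tasks in batches, each with its own nonnegative weights. It uses the covariance matrix of the current batch to look for weights under which a constant fraction of the batch has a much higher likelihood. If it finds some, it shrinks the batch to that fraction and repeats.

Suppose no improvement is possible. A mostly mislabeled batch must be small, since otherwise the weights $z^*/2$ would improve it. A large and mostly correct batch must have weights well correlated with $\theta$, since otherwise a small step towards the true weights would improve it. Such weights make exponentially few mistakes.

**Relation with prior work.** Building an estimator from pairwise tests is the method of Le Cam (1973) and Birgé (2006). What is specific here is that the tests compare opposite labels and are monotone under corrections. In Theorem 3, searching a net of a leading eigenspace follows Asteris et al. (2014), and splitting the data along directions of large variance is in the spirit of Diakonikolas et al. (2018).

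## 7 Blind corrections

The helper of Theorem 1(i) looks at the answers before deciding what to correct. Suppose instead that the $W(s)$ are independent, and independent of $G$, with laws $P_{\theta(s)}$ for arbitrary vectors $\theta\le\theta(s)\le1$. We call this *blind help*. By conditioning, it covers any helper that chooses which entries to correct independently of the data.

Define the set of *near ties* of a weight vector $w$ by
$$T_w=\{v:|\langle w,v\rangle|\le2\sqrt\alpha\,\|w\|+2\|w\|_\infty\}.$$
Let $\hat w$ minimize the number of tasks with $X(s)\in T_w$ over all nonzero $w\ge0$, and output $\hat G(s)=\operatorname{sign}\langle\hat w,X(s)\rangle$.

**Theorem 4.** *For every $\theta\ge0$ and every blind help, the expected fraction of mislabeled tasks is at most*
$$12\exp\Big(-I(\theta)+\frac{2+\sqrt{8I(\theta)}}{\sqrt{1-\|\theta\|_\infty^2}}\Big)+\frac{182\,n\ln(t+1)}t.$$

**Outline of proof.** With independent workers of nonnegative reliability, a vote is wrong at most three times as often as it is nearly tied. Near ties can be counted without knowing the truth.

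**Relation with prior work.** Minimizing near ties is the low-density principle of transductive classification (Joachims, 1999). The comparison between errors and near ties adapts a standard use of the Efron–Stein inequality (Boucheron et al., 2013, Chapter 3).

## 8 Examples

For weak workers ($\theta\ge0$, $\|\theta\|_\infty\to0$),
$$I(\theta)\sim\frac\alpha2\|\theta\|^2,\qquad J(\theta)\sim\frac\alpha8\|\theta^\uparrow+\theta^\downarrow\|^2.$$
The Chernoff exponent of majority is asymptotic to $\frac{\alpha}{2n}(\sum_i\theta_i)^2$. By Cauchy–Schwarz, the last two expressions coincide exactly when the reliabilities are symmetric about their mean. In this regime, learning who is reliable therefore improves the guaranteed exponent only for skewed crowds. Table 1 gives some values.

| Crowd | Majority | Optimal, any help | Optimal, blind help |
|---|---|---|---|
| All workers equal | 1 | 1 | 1 |
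| 1/4 spammers, the others equal | 3/4 | 5/6 | 1 |
| 1/2 spammers, the others equal | 1/2 | 1/2 | 1 |
| 9/10 spammers, the others equal | 1/10 | 1/2 | 1 |
| Reliabilities spread uniformly on $[0,a]$ | 3/4 | 3/4 | 1 |

*Table 1: Error exponents on $\operatorname{Perm}(\theta)$ as fractions of $I(\theta)$, for many weak workers and $t\to\infty$.*

## 9 Conclusion

We have determined the minimax error of crowdsourcing when wrong answers may be corrected. Corrections that depend on the answers lower the exponent from $I$ to $J$, which can be as small as $H$, while blind corrections do not lower it. Three questions remain. We do not know whether $H$ is attainable in polynomial time for $\alpha<1$, whether $J$ is attainable in polynomial time for all crowds, or whether either can be reached by a streaming algorithm with memory comparable to that of TE.

# Appendices

## A Proof of Theorem 1

**Statement (i).** We describe one task; the tasks are independent copies.

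Couple $V\sim P_\theta$ and $V'\sim P_{\theta'}$ as follows. Draw a common set of answering workers. Given this set, couple $V_S$ and $-V'_S$ maximally, so that the event $E=\{V_S=-V'_S\}$ has probability $\omega(\theta,\theta')$. For an answering worker $i\notin S$, the probabilities of being right in the two crowds sum to at most $1$. We couple $V_i$ and $V_i'$, independently of the other workers, so that they are never both $1$. Then $V\le-V'$ on $E$.

Let $G$ be uniform and independent of $(V,V')$, and set
$$(W,W',G')=\begin{cases}(-V',\,V',\,-G)&\text{on }E,\\ (|V|,\,|V|,\,G)&\text{otherwise,}\end{cases}$$
where $|V|$ is taken coordinatewise. The label $G'$ is uniform and independent of $(V,V')$. The vector $W$ is obtained from $V$ by a randomized helper, and likewise $W'$ from $V'$.

Since $GW=G'W'$, the observations under $\theta$ and $\theta'$ are identical. On $E$ the true labels differ, so the estimator is wrong in one of the two cases. This proves (i).

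**Statement (ii), first bound.** By Proposition 2(c) and continuity, there is $\theta\ge0$ supported on $\lfloor n/2\rfloor$ workers with $H(\theta)=h$. For the pair $\theta^\uparrow,\theta^\downarrow$ we have $J=h$ and $\beta\ge\cos(\pi/4)$. Apply (i) and Lemma 1.

**Statement (ii), second bound.** For any $\mu$, bounding the divergence of each coordinate by its $\chi^2$ divergence gives $\mathrm{KL}(P_\mu\|P_0)\le\alpha\|\mu\|^2$. Pinsker's inequality and the triangle inequality then give
$$\mathrm{TV}(P_\mu,P_{-\mu})\le\sqrt{2\alpha}\,\|\mu\|.\tag{3}$$

Let $\nu=1/(400h)$ and $a^2=3200h^2/(\alpha n)\le1/4$. Draw the $\theta_i$ independently, equal to $a$ with probability $\nu$ and to $0$ otherwise. Since $\alpha n\nu a^2=8h$, Proposition 2(c) shows that $\theta\in\Theta_h$ as soon as $n\nu/2$ coordinates are nonzero. By Chebyshev's inequality, $\mathbb P(\theta\notin\Theta_h)\le4/(n\nu)\le1/8$.

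The helper leaves the first $m=\min(t,\lfloor1/(\alpha a^2)\rfloor)$ tasks untouched and corrects every mistake in the others, which then say nothing about $\theta$. Fix $s\le m$ and reveal all true labels except $G(s)$. Given the other tasks, the $\theta_i$ remain independent. Hence $V(s)$ has conditional law $P_\mu$, where $\mu_i=a\pi_i$ and $\pi_i$ is the posterior probability that $\theta_i=a$.

Let $L_i$ be the likelihood ratio of $\theta_i=a$ against $\theta_i=0$ on the other tasks. Then $\pi_i\le2\nu L_i$, so
$$\mathbb E\pi_i^2=\nu\,\mathbb E(\pi_i\mid\theta_i=a)\le2\nu^2(1+\alpha a^2)^{m-1}\le2e\nu^2.$$
Thus $\mathbb E(2\alpha\|\mu\|^2)\le32eh\nu<1/4$. By (3), the error probability on task $s$ is at least $\frac12(1-\mathbb E\,\mathrm{TV}(P_\mu,P_{-\mu}))\ge1/4$.

Discarding the event $\theta\notin\Theta_h$, we find some $\theta\in\Theta_h$ with at least $m/8$ expected errors. Finally $m\ge\min(t,n/(6400h^2))$. ∎

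## B Proof of Theorem 2

**A uniform deviation bound.** Call *halfspace* any set of the form
$$\{v\in\{-1,0,1\}^n:\langle a,v\rangle+\langle a',|v|\rangle\le c\}.$$
Halfspaces have VC dimension at most $2n+1$, so by Sauer's lemma they have at most $(t+1)^{2n+1}$ traces on $t$ points. The next lemma is standard; we use the offset symmetrization of Liang et al. (2015).

**Lemma 2.** *Let $Y(1),\dots,Y(t)$ be independent, and let $\mathcal A$ be a class of sets with at most $M$ traces on any $t$ points. Put $N(A)=\#\{s:Y(s)\in A\}$ and $\bar N(A)=\mathbb EN(A)$. Then both $\mathbb E\sup_{\mathcal A}(N-2\bar N)$ and $\mathbb E\sup_{\mathcal A}(\bar N-2N)$ are at most $\frac92\ln M$.*

*Proof.* Let $f_s=\mathbf 1\{Y(s)\in A\}$, and let $f'_s$ be the same indicator for an independent copy. By Jensen's inequality, both quantities are at most
$$\mathbb E\sup_{\mathcal A}\sum_s\Big(\tfrac32(f_s-f_s')-\tfrac12(f_s+f_s')\Big).$$
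Exchanging the two copies according to independent uniform signs $\sigma_s$ bounds this by $\mathbb E\sup_{\mathcal A}\sum_s(3\sigma_s-1)f_s$. Since $\mathbb Ee^{\frac29(3\sigma_s-1)}\le1$, summing exponential moments over the $M$ traces gives the result. ∎

Apply the lemma to $V$ and the halfspaces. We obtain a random variable $Z\ge0$ with $\mathbb EZ\le14\,n\ln(t+1)$ such that, simultaneously for all halfspaces $A$,
$$\#\{s:V(s)\in A\}\le2tP_\theta(A)+Z.\tag{4}$$

**Properties of objections.** We use three facts.

(a) For every $v$, either $v\in O(\theta,\theta')$ or $-v\in O(\theta',\theta)$. Indeed, the two conditions read $p(v)\le q(v)$ and $q(v)\le p(v)$.

(b) The set $O(\theta,\theta')$ is the halfspace $\sum_{i\in S}\ln\frac{1+\theta_iv_i}{1-\theta_i'v_i}\le0$. Each term is positive at $v_i=1$ and negative at $v_i=-1$. So $W(s)\in O(\theta,\theta')$ implies $V(s)\in O(\theta,\theta')$.

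(c) $P_\theta(O(\theta,\theta'))\le\omega(\theta,\theta')$, because $p=\min(p,q)$ on this set.

**Proof of Theorem 2.** Since $G(s)X(s)=W(s)$, facts (b) and (c), together with (2) and (4), give
$$N_G(\theta,\tau')\le2t\big(r(\theta)+r(\tau')\big)+Z\qquad\text{for all }\tau'\in\Theta.$$
Hence $\Phi(\theta,G)\le4t\,r(\theta)+Z$.

If $\hat G(s)\ne G(s)$, then $\hat G(s)X(s)=-W(s)$. By (a), the number of mislabeled tasks is at most
$$N_G(\theta,\hat\theta)+N_{\hat G}(\hat\theta,\theta)\le\Phi(\theta,G)+\Phi(\hat\theta,\hat G)\le8t\,r(\theta)+2Z+\tfrac12.$$
The first inequality holds because the two penalties cancel. Take expectations and divide by $t$. ∎

## C Proof of Theorem 3

It suffices to obtain the exponent $(1-3\varepsilon)h$ for $\varepsilon\le1/4$. In this appendix, "constant" means depending only on $\varepsilon$. We may assume $h\le n$, since otherwise $\Theta_h$ is empty.

For $z\ge0$ write
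$$\Lambda(z)=\sum_i\ln\cosh z_i,\qquad \ell_z(v)=\langle z,v\rangle-\Lambda(z),\qquad u_i=\tanh z_i.$$
On $\{-1,1\}^n$ we have $e^{\ell_z(v)}=\prod_i(1+u_iv_i)$. The *$z$-score* of task $s$ is $|\langle z,X(s)\rangle|-\Lambda(z)$. If the task is labeled $\operatorname{sign}\langle z,X(s)\rangle$, with $\operatorname{sign}0=1$, its score is $\ell_z(W(s))$ when the label is right and $\ell_z(-W(s))$ when it is wrong.

**Reduction.** We have $H(\theta)=\Lambda(z^*)-2\Lambda(z^*/2)=\sum_if(z_i^*)$, where $f(x)=\ln(1+\tanh^2(x/2))$ increases from $0$ to $\ln2$. Choose $x_0$ with $f(x_0)=(1-\varepsilon)\ln2$, and let
$$\kappa=\sup_{0<x\le x_0}\frac{x^2}{4f(x)}\in[1,\infty).$$
We may lower $\theta$, since a helper can simulate the original crowd from the lowered one. Truncating the $z_i^*$ at $x_0$ multiplies $H$ by at least $1-\varepsilon$. After a further scaling we may therefore assume that
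$$H:=H(\theta)=(1-\varepsilon)h,\qquad \|z^*/2\|\le D:=\sqrt{\kappa h}.$$
Inequality (4) is used for this lowered crowd. Define
$$\mathcal Z=\{z\ge0:\|z\|\le D\},\qquad k=\frac{4\kappa}{\varepsilon},\qquad \gamma=\frac{\varepsilon h}{k},$$
$$K=\Big\lceil\frac{2^{18}hD^2}{\gamma^2}\Big\rceil,\qquad c_0=\frac{\gamma^2}{4\gamma^2+2^{14}hD^2}.$$
The numbers $k$, $K$, $c_0$ and $h/\gamma$ are constants.

**The algorithm.** While more than $te^{-h}$ tasks are unlabeled, label a batch as described below. Label the leftover tasks arbitrarily.

To form a batch, start with $z=0$, $\eta=0$, and $\mathcal C$ the set of all unlabeled tasks. Every task in $\mathcal C$ will always have $z$-score at least $\eta$. Repeat the following steps.

1. If $\eta\ge h$, label $\mathcal C$ by $\operatorname{sign}\langle z,X(s)\rangle$ and end the batch.

2. Let $\Sigma$ be the average of $X(s)X(s)^{\top}$ over $\mathcal C$, and let $\Pi$ project onto its top $\min(K,n)$ eigenvectors. If $\operatorname{tr}(\Pi\Sigma)\le64h$, go to step 3. Otherwise take a $1/2$-net $\mathcal N$ of the unit sphere of the range of $\Pi$. Find $\rho\ge1$ and a vector $w\ge0$, the positive or negative part of an element of $\mathcal N$, such that at least $|\mathcal C|/(2|\mathcal N|\rho^2)$ tasks of $\mathcal C$ satisfy $|\langle w,X(s)\rangle|\ge\sqrt{2\rho h}$. Label these tasks by $\operatorname{sign}\langle w,X(s)\rangle$ and end the batch.

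3. Take a $\gamma/(32D)$-net of the ball of radius $16\sqrt h$ in the range of $\Pi$. For each net point $x$, compute $z_x\in\mathcal Z$ maximizing the concave function $z'\mapsto\ell_{z'}(x)$ to within $\gamma/8$. If for some $x$ at least $c_0|\mathcal C|$ tasks of $\mathcal C$ have $z_x$-score at least $\eta+\gamma/2$, replace $\mathcal C$ by these tasks, $z$ by $z_x$ and $\eta$ by $\eta+\gamma/2$, and return to step 1. Otherwise label $\mathcal C$ by $\operatorname{sign}\langle z,X(s)\rangle$ and end the batch.

The pair $(\rho,w)$ in step 2 exists. Indeed, the average of $\|\Pi X(s)\|^2$ exceeds $64h=32h(1+\int_1^\infty\rho^{-2}d\rho)$. So for some $\rho\ge1$, a fraction at least $\rho^{-2}$ of $\mathcal C$ has $\|\Pi X(s)\|^2\ge32\rho h$. Each such task has inner product at least $\|\Pi X(s)\|/2$ with some element of $\mathcal N$. It therefore has inner product at least $\sqrt{2\rho h}$, in absolute value, with the positive or negative part of that element. The pigeonhole principle gives $w$.

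Only the values $\rho=\langle w,X(s)\rangle^2/(2h)$ need to be tried, and necessarily $\rho\le n/h$. Both nets have constant size, each batch takes a constant number of rounds, and there are at most $t$ batches. This gives the running time.

**Local optimality.**

**Lemma 3.** *If a batch ends in step 3, then for every $z'\in\mathcal Z$, fewer than $|\mathcal C|/4$ tasks of $\mathcal C$ have $z'$-score at least $\eta+\gamma$.*

*Proof.* Suppose that these tasks form a set $\mathcal S$ with $|\mathcal S|\ge|\mathcal C|/4$. Let $\sigma_s=\operatorname{sign}\langle z',X(s)\rangle$, and let $m$ be the average of $\sigma_sX(s)$ over $\mathcal S$. Then $\ell_{z'}(m)\ge\eta+\gamma$.

The second-moment matrix over $\mathcal S$ is at most $4\Sigma$. All eigenvalues of $\Sigma$ are at most $64h$, and those after the first $K$ are at most $64h/K$. Hence
$$\|\Pi m\|\le16\sqrt h,\qquad\|m-\Pi m\|\le16\sqrt{h/K}\le\gamma/(32D).$$
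So some net point $x$ satisfies $\|m-x\|\le\gamma/(16D)$. Since $\ell_{z_x}$ and $\ell_{z'}$ are $D$-Lipschitz,
$$\ell_{z_x}(m)\ge\ell_{z'}(m)-\gamma/16-\gamma/8-\gamma/16\ge\eta+3\gamma/4.$$

Over $\mathcal S$, the values $\ell_{z_x}(\sigma_sX(s))$ thus have mean at least $\eta+3\gamma/4$ and variance at most $256hD^2$. By Cantelli's inequality, a fraction at least $\gamma^2/(\gamma^2+4096hD^2)=4c_0$ of them are at least $\eta+\gamma/2$. Step 3 would then have continued, a contradiction. ∎

**Errors in one batch.** Set $\rho=1$ for batches that end in step 1 or step 3.

**Lemma 4.** *Each batch contains at most $8te^{-(1-2\varepsilon)\rho h}+4Z$ mislabeled tasks.*

*Proof.* Each event below places $W(s)$ in a halfspace $\{\langle a,v\rangle\le c\}$ with $a\ge0$. Then $V(s)$ lies in the same halfspace, so (4) applies. Since (4) is uniform, the halfspace may depend on the data.

*Step 1.* A mislabeled task has $\ell_z(-W(s))\ge h$. This halfspace has $P_\theta$-measure at most $e^{-h}\prod_i(1-u_i\theta_i)\le e^{-h}$.

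*Step 2.* A mislabeled task has $\langle w,W(s)\rangle\le-\sqrt{2\rho h}$. Since $\|w\|\le1$ and $\langle w,\theta\rangle\ge0$, Hoeffding's inequality bounds the measure of this halfspace by $e^{-\rho h}$.

*Step 3, at least half of $\mathcal C$ mislabeled.* Apply Lemma 3 with $z'=z^*/2$. At least $|\mathcal C|/4$ tasks satisfy
$$\ell_z(-W(s))-\ell_{z^*/2}(W(s))\ge-\gamma.$$
The density of $P_\theta$ with respect to $P_0$ is $e^{\ell_{z^*}}=e^{2\ell_{z^*/2}-H}$. By Markov's inequality, the halfspace has measure at most
$$e^{\gamma-H}\,\mathbb E_{P_0}e^{\ell_z(-V)+\ell_{z^*/2}(V)}=e^{\gamma-H}\prod_i\big(1-u_i\tanh(z_i^*/2)\big)\le e^{-(1-2\varepsilon)h}.$$
By (4), $|\mathcal C|$ itself obeys the claimed bound.

*Step 3, at least half of $\mathcal C$ correctly labeled.* Let $y_i=\min(z_i^*,1.9)$. We first check that
$$y\le2\theta,\qquad \mathbb E_{P_\theta}e^{-\langle y,V\rangle}\le e^{-2H}.\tag{5}$$
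The first inequality holds because $\tanh$ is concave on $[0,\infty)$ and $\tanh1.9>0.95$. For the second, let $d=\sqrt{1-\theta_i^2}$, so that $e^{-2f(z_i^*)}=(1+d)^2/4$. If $y_i=z_i^*$, then $\mathbb Ee^{-y_iV_i}=d\le(1+d)^2/4$. Otherwise $d<0.3$ and $\mathbb P(V_i=-1)\le d^2/3.9$, so
$$\mathbb Ee^{-y_iV_i}\le e^{-1.9}+e^{1.9}d^2/3.9\le0.15+0.6\,d\le(1+d)^2/4.$$
This proves (5).

Now apply Lemma 3 with $z'=(1-2/k)z+y/k$. This vector lies in $\mathcal Z$, as a convex combination of $z$ and $y/2$. At least $|\mathcal C|/4$ tasks satisfy both $\ell_z(W(s))\ge\eta$ and $\ell_{z'}(W(s))<\eta+\gamma$. Since $y=kz'-(k-2)z$, these tasks satisfy
$$\langle y,W(s)\rangle\le2\eta+k\gamma+2\Lambda(z)+k\big(\Lambda(z')-\Lambda(z)\big).$$
We have $(\ln\cosh)''\le1$ and $\|y-2z\|^2\le\|y\|^2+4\|z\|^2\le8D^2$. So the last term is at most $\langle u,y-2z\rangle+4D^2/k$. Also $2(\langle u,z\rangle-\Lambda(z))\ge\|u\|^2$, as one sees by differentiating in each $z_i$. Using $y\le2\theta$ and $k\gamma=4D^2/k=\varepsilon h$, we obtain
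$$\langle y,W(s)\rangle\le\xi+2\varepsilon h,\qquad\text{where }\ \xi=2\eta+2\langle u,\theta\rangle-\|u\|^2.$$
By (4) and (5),
$$|\mathcal C|\le8te^{\xi+2\varepsilon h-2H}+4Z.\tag{6}$$

On the other hand, each mislabeled task has $\ell_z(-W(s))\ge\eta$. This halfspace has measure at most
$$e^{-2\eta}\prod_i\mathbb E(1-u_iV_i)^2=e^{-2\eta}\prod_i(1-2u_i\theta_i+u_i^2)\le e^{-\xi}.$$
So at most $2te^{-\xi}+Z$ tasks are mislabeled. Use this bound if $\xi\ge(1-2\varepsilon)h$, and (6) otherwise. ∎

**Proof of Theorem 3.** Each batch labels a fraction at least $c/\rho^2$ of the unlabeled tasks, for a constant $c>0$. More than $te^{-h}$ tasks remain before the last batch, so
$$\sum_{\text{batches}}\rho^{-2}\le h/c+1.$$
Since $\rho\le n/h$, there are $O(n^2)$ batches. Since $(1-2\varepsilon)h\ge1/2$, we have $\rho^2e^{-(1-2\varepsilon)\rho h}=O(e^{-(1-2\varepsilon)h})$ for $\rho\ge1$. By Lemma 4, the total number of errors is at most
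$$te^{-h}+O\big(h\,te^{-(1-2\varepsilon)h}+n^2Z\big).$$
Take expectations and use $h\le e^{\varepsilon h}/\varepsilon$. ∎

## D Proof of Theorem 4

Let $A_w=\{v:\langle w,v\rangle\le0\}$.

**Lemma 5.** *For every $\tau\in[0,1]^n$ and every nonzero $w\ge0$, $P_\tau(A_w)\le3P_\tau(T_w)$.*

*Proof.* Let $V\sim P_\tau$, $Y=\langle w,V\rangle$, $Y_i=Y-w_iV_i$, $\sigma=\sqrt\alpha\|w\|$ and $b=\|w\|_\infty$. Let $\varphi$ equal $1$ on $(-\infty,-2\sigma]$ and $0$ on $[-\sigma,\infty)$, and be linear in between.

The difference $\varphi(Y)-\varphi(Y_i)$ is at most $w_i|V_i|/\sigma$ in absolute value. It vanishes unless $Y_i\in[-2\sigma-b,-\sigma+b]$. This event is independent of $V_i$ and implies $V\in T_w$. By the Efron–Stein inequality,
$$\operatorname{Var}\varphi(Y)\le\sum_i\mathbb E\big(\varphi(Y)-\varphi(Y_i)\big)^2\le\sum_i\frac{\alpha w_i^2}{\sigma^2}P_\tau(T_w)=P_\tau(T_w).$$

On the other hand, $\operatorname{Var}\varphi(Y)\ge\mathbb P(Y\le-2\sigma)\,\mathbb P(Y\ge-\sigma)$. Since $\mathbb EY\ge0$ and $\operatorname{Var}Y\le\sigma^2$, Cantelli's inequality gives $\mathbb P(Y\ge-\sigma)\ge1/2$. Thus $\mathbb P(Y\le-2\sigma)\le2P_\tau(T_w)$. The rest of $A_w$ lies in $T_w$. ∎

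**Proof of Theorem 4.** The case $\theta=0$ is trivial. Otherwise apply Lemma 2 to $W$, and let
$$Z_1=\sup_w(N-2\bar N)(A_w),\qquad Z_2=\sup_w(\bar N-2N)(T_w).$$
Each $T_w$ is an intersection of two halfspaces, so $\mathbb EZ_1\le14n\ln(t+1)$ and $\mathbb EZ_2\le28n\ln(t+1)$.

Since $T_w$ is symmetric, $\hat w$ minimizes $N(T_w)$. By Lemma 5, the number of mislabeled tasks is at most
$$N(A_{\hat w})\le6\bar N(T_{\hat w})+Z_1\le12N(T_{\hat w})+6Z_2+Z_1\le12N(T_{z^*})+6Z_2+Z_1.$$

Since $\theta(s)\ge\theta$, we have $\mathbb Ee^{-\langle z^*,W(s)\rangle}\le e^{-I(\theta)}$. Markov's inequality gives
$$\mathbb EN(T_{z^*})\le t\exp\big(-I(\theta)+2\sqrt\alpha\|z^*\|+2\|z^*\|_\infty\big).$$
Finally $z_i^*\le\sinh z_i^*=\theta_i/\sqrt{1-\theta_i^2}$ and $\alpha\|\theta\|^2\le2I(\theta)$, which yields the stated bound. ∎
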